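# When Do Faster Sampling and Higher Priority Reduce Peak Age of Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a server that handles $k$ Poisson sources under static non-preemptive priorities, where each source has one buffer holding its newest waiting packet. We ask whether a source lowers its own mean Peak Age of Information (PAoI) by sampling faster or by moving up in the priority order. For independent general service times with finite means, we determine exactly for which $k$ and which ranks $i$ this is guaranteed. If $k\le 3$ or $i\ge k-1$, the PAoI at rank $i$ strictly decreases in the source's own rate, and promotion from rank $i+1$ to rank $i$ never increases it. For every other pair $(k,i)$, both statements fail for suitable parameters. Up to a scale factor, the PAoI can then approximate any positive continuous function of the source's own rate on a compact interval, and promotion can multiply it by an arbitrarily large factor. Both statements hold for all $k$ and $i$ if the sources share one service distribution. However, even with exponential service times and only one exceptional mean, promotion to the top rank can raise PAoI by a factor exponential in $k$. The proofs start from an exact recursive formula for PAoI.

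## I. Introduction

Age of Information measures how old a monitor's knowledge of a data source is [1]. The age at time $t$ is $t$ minus the generation time of the newest packet delivered by $t$. It peaks just before each delivery of a newer packet, and the long-run average of the peaks is the Peak Age of Information (PAoI) [2].

When several sources share a processor, a designer has two obvious ways to make one of them fresher: let it sample faster, or give it a higher priority. With an infinite first come first serve buffer, faster sampling eventually backfires because a backlog forms. Keeping only the newest waiting packet of each source removes the backlog, so both remedies appear safe. Xu and Gautam [3] studied this system under the name M/G/1/1+$\sum 1^*$. They observed numerically that a source's PAoI falls as its rate grows, and they recommended high priorities for time-sensitive sources. In this paper we ask when the two remedies are guaranteed to work.

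The model is that of [3]. Source $j\in\{1,\dots,k\}$ generates packets according to a Poisson process of rate $\lambda_j>0$. Its service times are i.i.d. copies of $P_j>0$, with finite mean $m_j$ and Laplace–Stieltjes transform (LST) $\psi_j$. All arrival processes and service times are independent. Each source has one waiting place, and a new packet replaces the one waiting there. The server is non-preemptive and work-conserving, and it always selects the full buffer with the smallest index.

Let $A_i$ be the PAoI of source $i$. A tilde refers to the system in which sources $i$ and $i+1$ exchange ranks but keep their labels, rates and service distributions. We study two properties of source $i$.

- **(R)** $A_i$ is strictly decreasing in $\lambda_i$ when everything else is fixed.
- **(P)** $A_i\le\tilde A_i$, so promotion from rank $i+1$ to rank $i$ does not hurt. This condition is void for $i=k$.

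Our contributions are as follows.

1. We give an exact recursive formula for PAoI, valid for any $k$ and for service distributions that differ across sources (Theorem 1).
2. We prove that (R) and (P) hold for all parameters if $i\ge k-1$ or $k\le3$ (Theorems 4 and 6). They hold for every $k$ and $i$ under a common service distribution (Theorem 7).
3. We show that both properties can fail for every remaining pair, namely $k\ge4$ and $i\le k-2$. Up to a scale factor, $A_i$ can approximate any positive continuous function of $\lambda_i$ on a compact interval (Theorem 9), and $A_i/\tilde A_i$ is unbounded (Theorem 10).
4. We show that $A_1/\tilde A_1$ can grow exponentially in $k$ when all service times are exponential and all but one have the same mean (Theorem 11).

The experiments in [3] use two or three sources, which is exactly the multi-source range in which neither property can fail. Our counterexamples use widely separated time scales and heavy offered load. Subsection V-E shows that heavy load is necessary for large violations.

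Section II reviews earlier work, and Section III derives the exact PAoI. Sections IV and V contain the positive and negative results. Section VI gives a numerical example, and Section VII concludes.

## II. Related Work

Costa et al. [2] analyzed single-source queues with small buffers and exponential service, where PAoI decreases with the arrival rate. Huang and Modiano [4] optimized the rates in multi-class M/G/1 and M/G/1/1 queues without priorities. For a slotted network with stationary randomized scheduling, Kadota and Modiano [5] found that with single-packet queues a higher arrival rate always lowers the average age. Age under priorities was studied by Kaul and Yates [6] and by Maatouk et al. [7], [8].

The closest work is [3]. For our model it gives the exact PAoI with exponential service and small $k$. For a common general service distribution it gives an upper bound, based on the buffer probabilities of Takenaka [9]. Akar and Karasan [10] obtained the age distributions for two sources with exponential service and probabilistic scheduling. Karasakal et al. [11] derived differential equations for the mean ages with any number of priority classes, exponential service and periodic rates. These papers evaluate or optimize given systems. We are not aware of a previous general proof of (R) or (P) for this model, or of a counterexample to either.

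Several of our tools are classical. The decomposition in Section III is a form of delay cycle analysis [12], [13], which is also used in [3]. The comparison in Subsection IV-B is the policy improvement argument for Markov decision processes [14]. The coupling in Subsection IV-C rests on an idea from finite-source queues, that favoring the faster source keeps the server busier [15]; see also [16] for single-buffer terminals. Failures of monotonicity are known in other settings, including multiprocessor schedules [17] and finite waiting rooms with non-i.i.d. service times [18].

## III. Exact Analysis for M/G/1/1+$\sum1^*$ Type Queues

We use the following facts about the LST $a$ of a positive random variable $T$. It is decreasing, convex and log-convex, so $a(s+x)/a(s)$ is nondecreasing in $s$. Also,
$$1-a(x)-a(s)+a(x+s)=E[(1-e^{-xT})(1-e^{-sT})]\ge0. \tag{1}$$

### A. Blocks and the Exact PAoI

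Let $0\le i\le k$, and suppose that a packet of source $j$ enters service and leaves buffers $1,\dots,i$ empty. The *$i$-block of type $j$* runs from this moment to the first service completion at which those buffers are empty. Denote its length by $T_i^j$ and its LST by $\gamma_i^j$, so that $\gamma_0^j=\psi_j$. The length is independent of the arrivals of sources $i+1,\dots,k$ during the block.

An $i$-block of type $j$ begins with an $(i-1)$-block of type $j$. If source $i$ has an arrival during that part, an independent $i$-block of type $i$ follows. Hence
$$\gamma_i^j(s)=\gamma_i^i(s)\,\gamma_{i-1}^j(s)+\big(1-\gamma_i^i(s)\big)\,\gamma_{i-1}^j(s+\lambda_i),\qquad 
\gamma_i^i(s)=\frac{\gamma_{i-1}^i(s+\lambda_i)}{1-\gamma_{i-1}^i(s)+\gamma_{i-1}^i(s+\lambda_i)}. \tag{2}$$
The number of $(i-1)$-blocks in an $i$-block of type $i$ is geometric with mean $1/\gamma_{i-1}^i(\lambda_i)$. By Wald's identity and induction, all blocks have finite mean. The system therefore regenerates whenever the server becomes idle, with finite mean cycle length at every load.

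We count events per unit of idle time. Let $n_j$ be the long-run number of source-$j$ services per unit of idle time, and put
$$\tau=1+\sum_j n_jm_j,\qquad \theta_i=\tau/n_i .$$
Then $\tau$ is the total time per unit of idle time, and $\theta_i$ is the mean time between deliveries of source $i$.

Cut the busy periods at every completion at which buffers $1,\dots,i-1$ are empty. The pieces are $(i-1)$-blocks. Every service of a source $j\ge i$ starts a piece. A service of a source $j<i$ starts one only if its packet found the server idle. So pieces of type $j$ occur at rate
$$w_{ij}=\lambda_j\quad(j<i),\qquad w_{ij}=n_j\quad(j\ge i),$$
and $\tau=1+\sum_j w_{ij}E[T_{i-1}^j]$.

**Theorem 1.** *The numbers $n_k,n_{k-1},\dots,n_1$ are determined successively by*
$$n_i\,\gamma_{i-1}^i(\lambda_i)=\lambda_i+\sum_{j\ne i}w_{ij}\big(1-\gamma_{i-1}^j(\lambda_i)\big). \tag{3}$$
*With $f_\lambda(x)=x(1-e^{-\lambda x})$, the PAoI of source $i$ is*
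$$A_i=m_i+\frac1{\lambda_i}+\sum_{j=1}^k\frac{w_{ij}}{n_i}\,E\big[f_{\lambda_i}(T_{i-1}^j)\big]. \tag{4}$$
*Moreover,*
$$m_i+\theta_i\le A_i\le m_i+\theta_i+1/\lambda_i. \tag{5}$$

*Proof.* Every piece begins with buffer $i$ empty. The delivered packets of source $i$ are those that find the server idle, together with the last source-$i$ arrival of each piece that has one. Thus
$$n_i=\lambda_i+\sum_{j=1}^k w_{ij}\big(1-\gamma_{i-1}^j(\lambda_i)\big), \tag{6}$$
which is (3).

In a piece of length $x$, the expected wait of the last arrival, counted as zero if there is none, is
$$\int_0^xu\lambda_ie^{-\lambda_iu}\,du=\frac{1-e^{-\lambda_ix}}{\lambda_i}-xe^{-\lambda_ix}.$$
Let $G_i$ be the mean wait of a delivered packet. Summing over pieces and using (6) gives
$$n_iG_i=\frac{n_i}{\lambda_i}-1-\sum_jw_{ij}E\big[T_{i-1}^je^{-\lambda_iT_{i-1}^j}\big].$$
A peak is the gap between the generation times of two consecutive delivered packets, plus the wait and service time of the second. Hence $A_i=\theta_i+G_i+m_i$. Substituting $n_i\theta_i=1+\sum_jw_{ij}E[T_{i-1}^j]$ gives (4), and $0\le G_i\le1/\lambda_i$ gives (5). ∎

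If $T$ has LST $\gamma$, then $E[f_\lambda(T)]=\gamma'(\lambda)-\gamma'(0)$. So (2)–(4) evaluate the PAoI in finitely many steps, although direct evaluation takes time exponential in $k$.

### B. Reduction to Ratios of Service Counts

**Lemma 2.** *Each $n_j$ is nondecreasing in every arrival rate.*

*Proof.* Take independent variables $X_0\sim T_{i-1}^j$ and $X_1,X_2,\ldots\sim T_{i-1}^i$, and independent unit exponentials $e_0,e_1,\dots$. Then $T_i^j$ is distributed as
$$\sum_{r\ge0}X_r\prod_{q<r}\mathbf 1\{e_q\le\lambda_iX_q\}.$$
This is nondecreasing in $\lambda_i$ and in each $X_r$. By induction on $i$, all block lengths are stochastically nondecreasing in all rates. Downward induction in (3) proves the claim. ∎

**Lemma 3.** *(a) If the weights $w_{ij}/n_i$ are held at their current values, the right side of (4) has derivative at most $-1/(5\lambda_i^2)$ in $\lambda_i$. Consequently, (R) holds if $n_i/n_j$ is nondecreasing in $\lambda_i$ for every $j>i$.*

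*(b) Put $\tilde w_{ij}=\lambda_j$ for $j<i$ and $\tilde w_{ij}=\tilde n_j$ for $j\ge i$. Then (P) holds if $w_{ij}/n_i\le\tilde w_{ij}/\tilde n_i$ for all $j$.*

*Proof.* (a) The laws of the $T_{i-1}^j$ do not depend on $\lambda_i$. For $y\ge0$,
$$e^y-1\ge y+\tfrac12y^2+\tfrac16y^3\ge\tfrac54y^2,$$
so $\partial_\lambda f_\lambda(x)=x^2e^{-\lambda x}\le\frac{4}{5\lambda^2}(1-e^{-\lambda x})$. By (6), the sum in (4) then has derivative at most $4/(5\lambda_i^2)$. Under the hypothesis, Lemma 2 shows that every weight is nonincreasing in $\lambda_i$. The weights are smooth by (2) and (3), so (R) follows.

(b) In the exchanged system, (4) sums $f_{\lambda_i}$ over the pieces cut at completions where buffers $1,\dots,i-1$ and $i+1$ are empty. Each such piece is a concatenation of $(i-1)$-blocks. These blocks occur at rates $\tilde w_{ij}$ and have the same laws as in the original system. Since $f_\lambda(x)/x$ is increasing, $f_\lambda$ is superadditive. Therefore
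$$\tilde A_i\ge m_i+\frac1{\lambda_i}+\sum_j\frac{\tilde w_{ij}}{\tilde n_i}E\big[f_{\lambda_i}(T_{i-1}^j)\big]\ge A_i. \qquad ∎$$

## IV. Systems in Which Both Properties Hold

### A. The Two Lowest Priority Queues

**Theorem 4.** *For any $k$, any rates and any service distributions, (R) and (P) hold for $i\ge k-1$.*

*Proof.* For $i=k$, the hypothesis of Lemma 3(a) is empty. Let $i=k-1$, and write $\lambda=\lambda_i$, $s=\lambda_k$, $a=\gamma_{i-1}^i$, $b=\gamma_{i-1}^k$ and
$$\Psi(x)=x+\sum_{j<i}\lambda_j\big(1-\gamma_{i-1}^j(x)\big).$$
The functions $a,b,\Psi$ do not depend on $\lambda$ or $s$. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$. In this proof the subscripts $1$, $2$ and $12$ denote evaluation at $\lambda$, $s$ and $\lambda+s$. Put $N=1/a_1$ and $\eta=a_{12}/(1-a_2+a_{12})$. Equations (2) and (3) give
$$n_k=\frac{(1-\eta)\Psi_{12}+\eta\Psi_2}{(1-\eta)b_{12}+\eta b_2},\qquad n_i=N\big[\Psi_1+(1-b_1)n_k\big]. \tag{7}$$

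*Property (R).* Define $K$, $H_0$ and $H_1$ by
$$K=\frac N{1-\eta}=N+\frac{a_{12}}{a_1(1-a_2)},\qquad \frac1{H_0}=\frac{\Psi_{12}}{K\Psi_1}+\frac{\eta\Psi_2}{N\Psi_1},\qquad H_1=(1-\eta)K+\eta H_0 .$$
As $\lambda$ grows, $N$ and $K$ are nondecreasing, while $\eta$ and $\Psi_{12}/\Psi_1$ are nonincreasing. Hence $H_0$ is nondecreasing. Since $H_0\le K$, the mixture $H_1$ is nondecreasing too, and $H_1\ge H_0$. By (7),
$$\frac{n_i}{n_k}=(1-b_1-b_2+b_{12})N+(b_2-b_{12})H_1+b_{12}H_0 .$$
The first term is nondecreasing by (1). The last two terms have fixed total weight $b_2$, which shifts toward $H_1$ as $\lambda$ grows. So $n_i/n_k$ is nondecreasing, and Lemma 3(a) applies.

*Property (P).* The function
$$Q(t)=\frac{t\Psi_{12}+a_{12}\Psi_2}{tb_{12}+a_{12}b_2}$$
is nondecreasing for $t\ge0$ because $\Psi_{12}/b_{12}\ge\Psi_2/b_2$. By (7), $n_k=Q(1-a_2)$. Exchanging the two sources in this formula gives
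$$\tilde n_i=\frac{(1-b_1)\Psi_{12}+b_{12}\Psi_1}{(1-b_1)a_{12}+b_{12}a_1}.$$
Let $t=a_1-a_{12}$. Using $\Psi_{12}\le\Psi_1+\Psi_2$, and (1) for both $a$ and $b$, we get
$$\frac{a_1\tilde n_i-\Psi_1}{1-b_1}=\frac{t\Psi_{12}+a_{12}(\Psi_{12}-\Psi_1)}{tb_{12}+a_{12}(1-b_1+b_{12})}\le Q(t)\le Q(1-a_2)=\frac{a_1n_i-\Psi_1}{1-b_1}.$$
Thus $\tilde n_i\le n_i$. By symmetry $n_k\le\tilde n_k$, and Lemma 3(b) applies. ∎

### B. Systems with Three Queues

For $k\le3$, Theorem 4 leaves only the case $k=3$, $i=1$, which we now treat. Write
$$\eta=\gamma_1^1,\qquad b=\psi_2,\qquad g=\gamma_1^2,\qquad \beta=\gamma_2^2(\lambda_3),\qquad N=1/\psi_1(\lambda_1).$$
A subscript on $\eta$, $b$ or $g$ now lists the rates whose sum is the argument. For example, $b_{13}=b(\lambda_1+\lambda_3)$. By (2),
$$g(s)=\eta(s)b(s)+(1-\eta(s))\,b(s+\lambda_1),\qquad \beta(1-g_3)=(1-\beta)g_{23}. \tag{8}$$
With probability $1-\psi_j(\lambda_1)$, the first service of a 1-block of type $j$ is followed by an independent 1-block of type 1. Hence
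$$1-\gamma_1^j(s)\ge(1-\psi_j(\lambda_1))(1-\eta(s)). \tag{9}$$

Consider the following irreducible Markov chain on the subsets $B$ of $\{1,2,3\}$, which represent the packets available to a free server. From $\emptyset$ it moves to $\{j\}$ with probability proportional to $\lambda_j$ and earns nothing. From $B\ne\emptyset$ it serves $j=\min B$, earns $r_j$, and moves to $(B\setminus\{j\})\cup X_j$. Here $X_j$ is the set of sources with an arrival during that service.

Fix $l\in\{2,3\}$. Set $r_1=1$ and $r_l=-n_1/n_l$, and let the remaining reward be zero. The stationary mean reward is then zero. So there is a function $h$ such that $h(B)$ equals the reward in state $B$ plus the expected value of $h$ at the next state. Normalize $h(3)=0$ and put $d=h(\emptyset)$.

A 1-block of type 1 earns $N$ on average. By Wald's identity, a 2-block of type 2 earns on average
$$c=\frac{r_2+N(1-b_1)}{g_2}\le\frac{N(1-b_1)}{g_2}. \tag{10}$$
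Running the chain to the end of the current block gives
$$\begin{aligned}
h(23)&=c,& h(2)&=c+\beta d,\\
h(123)&=N+c,& h(12)&=N+c+\eta_3\beta d,\\
h(13)&=N+(1-\eta_2)c,\quad& h(1)&=N+(1-\eta_2)c+[\eta_{23}+(\eta_3-\eta_{23})\beta]d .
\end{aligned} \tag{11}$$
Let $u=h(2)-d=c-(1-\beta)d$ and $v=h(1)-d$. The equation for $h$ at $\emptyset$ reads
$$\lambda_1v+\lambda_2u=\lambda_3d, \tag{12}$$
and (11) gives two expressions for $v$:
$$v=N+(1-\eta_2)c-\big[(1-\eta_3)\beta+(1-\eta_{23})(1-\beta)\big]d, \tag{13}$$
$$v=N+(1-\eta_2)u-\big[(1-\eta_3)\beta+(\eta_2-\eta_{23})(1-\beta)\big]d. \tag{14}$$

**Lemma 5.** *For either choice of $l$,*
$$\text{(i) } N+(1-\eta_2)c\ge0,\qquad\text{(ii) } (1-\eta_3)\beta d\le N,\qquad\text{(iii) } v\ge0.$$
*Consequently $h(B\cup\{1\})\ge h(B)$ for every $B$.*

*Proof.* (i) If $l=3$, then $c\ge0$. If $l=2$, let $Y=\lambda_1+n_3(1-\psi_3(\lambda_1))$. Equation (3) for source 1 and (10) give $-c\,n_2g_2=NY$. Equation (3) for source 2 and (9) give $n_2g_2\ge(1-\eta_2)Y$. Together these prove (i).

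(ii) By (10), (9) and (8),
$$(1-\eta_3)\beta c\le\frac{N\beta(1-g_3)}{g_2}=\frac{N(1-\beta)g_{23}}{g_2}\le N(1-\beta).$$
If (ii) failed, we would have $d>0$, and this display would give $u<0$. Then $v<0$ by (14), contradicting (12).

(iii) If $d\le0$, use (i) and (13). Suppose that $d>0$ and $v<0$. Then $u>\lambda_3d/\lambda_2$ by (12). Now (14) and (ii) give
$$v\ge\lambda_3d\left[\frac{1-\eta_2}{\lambda_2}-\frac{\eta_2-\eta_{23}}{\lambda_3}\right]\ge0,$$
where the last step is convexity of $\eta$. This is a contradiction.

By (11), the three inequalities give the final claim for $B=\{3\}$, $\{2\}$ and $\emptyset$. For $B=\{2,3\}$ the difference is $N$. ∎

**Theorem 6.** *If $k\le3$, then (R) and (P) hold for every source, for any rates and any service distributions.*

*Proof.* Let $k=3$ and $i=1$.

*Property (R).* Raise $\lambda_1$, but keep the rewards and the function $h$. Each $X_j$ can be coupled so that it is either unchanged or gains the element 1. By Lemma 5 and (12), in every state $B$ the reward plus the expected next value of $h$ is now at least $h(B)$. Averaging over the new stationary distribution shows that the new mean reward is nonnegative. Thus $n_1/n_l$ has not decreased, for $l=2,3$, and Lemma 3(a) applies.

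*Property (P).* The exchanged chain differs only in the states $B=\{1,2\}$ and $B=\{1,2,3\}$, where it serves source 2. For these states put
$$D_B=h(B)-r_2-E\big[h((B\setminus\{2\})\cup X_2)\big].$$
If both numbers are nonnegative, the same averaging gives $\tilde n_1/\tilde n_l\le n_1/n_l$, and Lemma 3(b) applies. From (8), (10) and (11),
$$D_{123}=N(1-b_1)-(1-\eta_2)b_{12}\,c,\qquad D_{12}=D_{123}+\kappa d,$$
where $\kappa=\beta\eta_3(1-b_3)-(1-\beta)b_{23}\eta_{23}$.

Let $\omega(s)=\eta(s)b(s)/g(s)$, with the same subscript convention. This function is nonincreasing, because
$$\frac1{\omega(s)}=1+\frac{b(s+\lambda_1)}{b(s)}\cdot\frac{1-\eta(s)}{\eta(s)}.$$
By (8) and (10), $D_{123}\ge N(1-b_1)\omega_2\ge0$. For $D_{12}$ we distinguish two cases.

Suppose that $d\ge0$. Since $b_1\le b_{13}/b_3$,
$$1-g_3-(1-b_1)(1-\eta_3)=\eta_3(1-b_3)+(1-\eta_3)(b_1-b_{13})\le\frac{(1-b_3)g_3}{b_3}=\frac{\eta_3(1-b_3)}{\omega_3}.$$
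Using (8) and $\omega_{23}\le\min(\omega_2,\omega_3)$, we obtain
$$\kappa=\beta\big[\eta_3(1-b_3)-\omega_{23}(1-g_3)\big]\ge-\beta\,\omega_2(1-b_1)(1-\eta_3).$$
Lemma 5(ii) gives $\kappa d\ge-N(1-b_1)\omega_2$, so $D_{12}\ge0$.

Suppose that $d<0$. Then $u<0$ by (12) and Lemma 5(iii), that is, $c<(1-\beta)d$. We have $\beta(1-b_3)\le\beta(1-g_3)=(1-\beta)g_{23}$. Together with (8), $b_{123}\le b_{23}$ and (1), this yields
$$\frac{\kappa}{1-\beta}\le\eta_3g_{23}-b_{23}\eta_{23}\le b_{123}(\eta_3-\eta_{23})\le b_{12}(1-\eta_2).$$
Hence $\kappa d\ge(1-\eta_2)b_{12}\,c$, and $D_{12}\ge N(1-b_1)\ge0$. ∎

### C. Identically Distributed Service Times

We next allow any number of sources, but assume a common service distribution, as in the bounds of [3].

**Theorem 7.** *If all sources have the same service distribution, then (R) and (P) hold for every $k$, every source and all rates.*

*Proof.* Block laws no longer depend on the type, so we write $T_j$ and $\gamma_j$. Let $m$ be the mean service time, $\Lambda=\sum_j\lambda_j$ and $y_j=n_j/(\tau-1)$. We have $\tau-1=\Lambda E[T_k]=E[T_{j-1}]\sum_lw_{jl}$. Hence (6) and (4) become
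$$y_j=\frac{\lambda_j}{\Lambda E[T_k]}+\phi_j,\qquad \phi_j=\frac{1-\gamma_{j-1}(\lambda_j)}{E[T_{j-1}]},\qquad \sum_jy_j=\frac1m, \tag{15}$$
$$A_i=m+\frac1{\lambda_i}+\frac1{y_i}\cdot\frac{E[f_{\lambda_i}(T_{i-1})]}{E[T_{i-1}]}. \tag{16}$$

Consider an auxiliary system that starts empty and performs a dummy service whenever no packet waits. Its completion epochs form a renewal process that we keep fixed in all comparisons. Call an epoch *$j$-free* if the buffers of the $j$ highest ranked sources are empty at that epoch. The gaps between $j$-free epochs are i.i.d. copies of $T_j$.

Removing free epochs merges gaps. The function $1-e^{-sx}$ is subadditive in $x$, and $f_s$ is superadditive. So, by the renewal reward theorem, removing $j$-free epochs weakly increases $E[T_j]$ and $E[f_s(T_j)]/E[T_j]$, and weakly decreases $(1-\gamma_j(s))/E[T_j]$.

*Property (R).* The map $B\mapsto B\setminus\{\min B\}$, with $\emptyset\mapsto\emptyset$, preserves inclusion. Adding arrivals of source $i$ therefore enlarges the set of full buffers at every epoch, and it can only remove free epochs. By (15), each $y_j$ with $j\ne i$ is nonincreasing in $\lambda_i$. The sum of all the $y_j$ is fixed, so $y_i$ is nondecreasing. Now (16) and the derivative bound of Lemma 3(a) give (R).

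*Property (P).* We first compare the two orders of sources $i$ and $i+1$. Call them *slow first* and *fast first*, according to the rate of the upper source. We claim that they can be coupled so that, for each $j\ge i+1$, every $j$-free epoch under fast first is $j$-free under slow first.

Use the same arrivals for all other sources. The $(i-1)$-free epochs are then common to both systems. In each gap between them, the two sources have arrivals independently given the gap length, and the faster source is at least as likely to have one.

Let $\zeta\in\{0,1\}$ count the packets of these two sources left waiting just after the gap begins. If $\zeta=0$, the next value is 1 exactly when both sources have an arrival, and the gap ends in an $(i+1)$-free epoch exactly when neither has one. If $\zeta=1$, the waiting packet belongs to the lower source. The next value is then 1 exactly when the upper source has an arrival, and the gap cannot end in an $(i+1)$-free epoch.

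When both systems have $\zeta=1$, generate the arrivals of their upper sources from one uniform variable. Otherwise give them identical arrivals. By induction, $\zeta$ under slow first never exceeds $\zeta$ under fast first, and the claim follows for $j=i+1$. The sources below rank $i+1$ thus have more service opportunities under slow first. Their set of full buffers is then always a subset of the corresponding set under fast first, which proves the claim for all $j$.

A source has more free epochs available at rank $i$ than at rank $i+1$. Hence $\phi_i\ge\tilde\phi_i$ and $\phi_{i+1}\le\tilde\phi_{i+1}$, where subscripts are source labels. For the same reason, the last ratio in (16) is no larger in the original order. It remains to show that $y_i\ge\tilde y_i$.

If $\lambda_i\le\lambda_{i+1}$, the claim gives $E[T_k]\le E[\tilde T_k]$, and (15) gives $y_i\ge\tilde y_i$. If $\lambda_i>\lambda_{i+1}$, the claim gives $E[T_k]\ge E[\tilde T_k]$ and $\phi_j\le\tilde\phi_j$ for $j>i+1$. Also $\phi_j=\tilde\phi_j$ for $j<i$. Thus $y_j\le\tilde y_j$ for all $j\ne i$, and the fixed sum again gives $y_i\ge\tilde y_i$. ∎

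## V. Systems with Four or More Queues

We now show that Theorems 4 and 6 cover every pair $(k,i)$ for which a guarantee holds with arbitrary service distributions. The mechanism is an extra source whose long services refill all the other buffers.

### A. Clearing a Full System

Take a base system with $p$ sources, and start it with all buffers full and the server free. Let $x_i$ be the expected number of source-$i$ services before the server first idles. Counting as in (6), with one initial packet in place of the arrivals to an idle server, we get
$$x_i\,\gamma_{i-1}^i(\lambda_i)=1+\sum_{j>i}x_j\big(1-\gamma_{i-1}^j(\lambda_i)\big). \tag{17}$$

**Lemma 8.** *Add a source $*$ to the base system in one of two ways:*

*(a) at the lowest rank, with rate 1 and deterministic or exponential service of mean $L$;*

*(b) at the highest rank, with rate $L^2$ and service time $L$ with probability $1/L$ and $L^{-3}$ otherwise.*

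*As $L\to\infty$, for any base sources $i$ and $l$,*
$$n_l/n_i\to x_l/x_i,\qquad \theta_i/L\to1/x_i,$$
*uniformly for base rates in compact subsets of $(0,\infty)^p$.*

*Proof.* (a) The blocks of the base system are unchanged. For $s>0$ we have $\gamma_i^*(s)\le\psi_*(s)\to0$, so $n_*\to\infty$ by (3). Divide (3) by $n_*$ and compare with (17). Downward induction gives $n_i/n_*\to x_i$, and then $\tau/n_*=L+O(1)$.

(b) Uniformly for $s$ in compact subsets of $(0,\infty)$, we have $1-\psi_*(s)\sim1/L$ and $\psi_*(s+L^2)\to1$. By (2), the block of type $*$ at the new top level has LST $1-(1+o(1))/L$. The same estimate holds at all later levels, since the first formula of (2) is a convex combination. By (2) again, the LSTs of the blocks of base types converge to those of the base system.

Divide (3) for a base source by $L$. The term of source $*$ tends to 1, and the other terms with an arrival rate as coefficient vanish. Hence $n_i/L\to x_i$. Equation (3) for source $*$ now gives $n_*\sim L^2$. Since $m_*\to1$, we get $\tau\sim L^2$.

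In both cases there are finitely many operations, and their denominators stay away from zero on compact sets of rates. This gives uniformity. ∎

We can also insert, at any rank, a *padding source* with unit service time and rate $\delta$. As $\delta\to0$, (2) and (3) show that its service count tends to zero. The other $n_j$ and $\theta_j$ tend to their previous values, uniformly on compact sets of rates.

Let $k\ge4$ and $i\le k-2$. A base system with three sources can now be placed at ranks $i,i+1,i+2$. If $i=1$, use Lemma 8(a) and pad below. If $i\ge2$, use Lemma 8(b), with $i-2$ padding sources above and $k-i-2$ below. In the next two proofs the labels 1, 2, 3 refer to the base sources.

### B. The Effect of the Sampling Rate

**Theorem 9.** *Let $k\ge4$ and $i\le k-2$. Let $\varphi$ be a positive continuous function on a compact interval $I\subset(0,\infty)$, and let $\varepsilon>0$. There are finitely supported service distributions, rates $\lambda_j$ for $j\ne i$, and a constant $C>0$, none depending on $\lambda_i$, such that*
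$$\left|A_i/C-\varphi(\lambda_i)\right|\le\varepsilon\qquad\text{for all }\lambda_i\in I.$$

*Proof.* Write $\lambda$ for the rate of base source 1. All limits below are uniform for $\lambda\in I$.

*Step 1: a ratio of two LSTs.* Put $y=1/(1+e^{\lambda})$. Write $\varphi(\lambda)=\hat\varphi(y)$, and extend $\hat\varphi$ to a positive continuous function on $[0,1]$. Its Bernstein polynomials converge uniformly to $\hat\varphi$, and they equal
$$\sum_{r=0}^n\hat\varphi\Big(\frac rn\Big)\binom nr y^r(1-y)^{n-r}
=\frac{\sum_r\hat\varphi(r/n)\binom nr e^{-\lambda(r+1)}}{\sum_r\binom nr e^{-\lambda(r+1)}}.$$
The right side is a constant multiple of $\psi_U(\lambda)/\psi_V(\lambda)$, where $\psi_U$ and $\psi_V$ are the LSTs of random variables $U,V$ on $\{1,\dots,n+1\}$. It suffices to approximate such a ratio up to a constant factor.

*Step 2: the base system.* Let $P_1\sim U$. Give source 2 rate $\delta$ and deterministic service time $M/\delta$. Give source 3 rate $s$ and the service distribution
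$$\Pr(P_3=x)=e^{sx}\Pr(V=x)/E[e^{sV}].$$
As $\delta\to0$, (2) gives $\gamma_1^2(\delta)\to e^{-M}$, $\gamma_1^3(\delta)\to1$ and $\gamma_2^3(s)\to\gamma_1^3(s)$. Also $\psi_2(\lambda)\to0$. By (17),
$$x_3\to\frac1{\gamma_1^3(s)},\qquad x_2\to e^M,\qquad x_1\psi_U(\lambda)\to1+e^M+\frac{1-\psi_3(\lambda)}{\gamma_1^3(s)}.$$
Letting $M\to\infty$ next, we get $e^Mx_3/x_1\to\psi_U(\lambda)/\gamma_1^3(s)$. Finally, by (2),
$$E[e^{sV}]\,\gamma_1^3(s)=\gamma_1^1(s)+\big(1-\gamma_1^1(s)\big)\psi_V(\lambda).$$
This tends to $\psi_V(\lambda)$ as $s\to\infty$, because $\gamma_1^1(s)\le\psi_U(s)\to0$. So by choosing $s$, then $M$, then $\delta$, we can make a constant multiple of $x_3/x_1$ as close to $\psi_U/\psi_V$ as we wish. By Lemma 8, the same holds for $n_3/n_1$ once source $*$ is added with $L$ large.

*Step 3: from a ratio of counts to PAoI.* With probability $\alpha$, replace a service time of source 3 by $\alpha^{-2}$. This changes $\psi_3$ by at most $\alpha$. So as $\alpha\to0$, all the $n_j$ tend to their previous values, while $\alpha m_3\to1$. Therefore
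$$\alpha\theta_1=\frac{\alpha\big(1+\sum_jn_jm_j\big)}{n_1}\to\frac{n_3}{n_1}.$$
By (5), $\alpha A_1$ differs from $\alpha\theta_1$ by at most $\alpha(m_1+1/\lambda)$, with or without padding. Fix $\alpha$ small, and then add padding sources with sufficiently small rates. ∎

For example, with four sources the PAoI of the top priority source can have any prescribed finite number of local minima or more as a function of its own rate. Doubling that rate can multiply the PAoI by an arbitrarily large factor.

### C. The Effect of Promotion

**Theorem 10.** *Let $k\ge4$ and $i\le k-2$. Then $A_i/\tilde A_i$ is unbounded over the choice of rates and finitely supported service distributions. For $i=1$, deterministic service times suffice.*

*Proof.* By Lemma 8, padding and (5), it is enough to make $\tilde x_1/x_1$ large in a base system with three sources. For $R\ge1$, take the following rates and deterministic service times:
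$$(\lambda_1,P_1)=(1,1),\qquad(\lambda_2,P_2)=(R,1/R),\qquad(\lambda_3,P_3)=(s,M).$$

Suppose that buffers 1 and 2 are full at a completion. Let $Z$ be the time until the first completion at which both are empty. Let $\Gamma$ be its LST, and let $q$ be the mean number of source-1 services during $Z$. These do not depend on $s$ or $M$.

As $M\to\infty$, a source-3 service fills both buffers with probability tending to one. Thus $1/x_3=\gamma_2^3(s)\sim e^{-sM}\Gamma(s)$, and $x_1\sim qx_3$ by Wald's identity. The same holds in the exchanged order, so
$$\lim_{M\to\infty}\frac{\tilde x_1}{x_1}=\frac{\tilde q\,\Gamma(s)}{q\,\tilde\Gamma(s)}.$$

In either order $Z\ge1+1/R$. Equality holds exactly when the upper source has no arrival during the first service and neither source has one during the second. This has probability $e^{-2-1/R}$ in the original order and $e^{-2-R}$ in the exchanged order. Hence $\Gamma(s)/\tilde\Gamma(s)\to e^{R-1/R}$ as $s\to\infty$.

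Finally, $\tilde q\ge1$. Equation (17) for sources 1 and 2 alone, with $\gamma_1^2(R)\ge\psi_2(R+1)\ge e^{-2}$, gives $q\le e(1+e^2)$. Taking $R$ large completes the proof. ∎

In this example, promoting source 1 makes a quick clearing of the top two buffers more likely. Source 3 then has less time to refill, so its runs of service end sooner. Those runs were what kept the long packets of source $*$ away from the server.

### D. Promotion in M/M/1/1+$\sum1^*$ Type Queues

The next result shows that (P) also fails with exponential service, and that one exceptional source is enough to break this part of Theorem 7.

**Theorem 11.** *There is $c_0>0$ such that the following holds for all sufficiently large $k$. For suitable rates and exponential service times with $m_1=\dots=m_{k-1}=1$,*
$$A_1\ge e^{c_0k}\tilde A_1.$$

*Proof.* Let $n=k-3$. The base system has unit-mean exponential service, rates $\lambda_1=1$ and $\lambda_2=2$, and $n$ lower sources of rate $1/(8n)$ each. Source $k$ is the exponential source of Lemma 8(a). By that lemma and (5), it suffices to show that $\tilde x_1/x_1$ grows exponentially in $n$.

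Let $T$ be the length of a 2-block in the base system. By (2) and Wald's identity,
$$E[T]=(1+\lambda_1)\Big(1+\frac{\lambda_2(1+\lambda_1+\lambda_2)}{1+\lambda_2}\Big)=\frac{22}3,\qquad E[\tilde T]=9 .$$
Start from full buffers, and observe the completions at which buffers 1 and 2 are empty. The number $Z_t$ of full lower buffers satisfies $Z_0=n$ and
$$Z_{t+1}=Z_t-1+\mathrm{Bin}\big(n-Z_t+1,\;1-e^{-T^{(t)}/(8n)}\big)$$
until its hitting time $\sigma$ of zero. Here the $T^{(t)}$ are independent 2-block lengths. By Wald's identity, $x_1=q+q'E[\sigma]$, where $q,q'>0$ depend on the order but not on $n$.

In the original order the drift is at most $-1+E[T]/8=-1/12$. Hence $E[\sigma]\le12n$.

In the exchanged order, let $r=\lfloor n/10\rfloor$. From any state in $\{1,\dots,r\}$, the increment stochastically dominates $\xi_n-1$, where
$$\xi_n\sim\mathrm{Bin}\big(n-r,\;1-e^{-\tilde T/(8n)}\big).$$
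As $n\to\infty$, $\xi_n$ converges in law to a mixed Poisson variable $\xi$ with mean $0.9\,E[\tilde T]/8=81/80>1$. Choose $z\in(0,1)$ with $E[z^\xi]<z$. For large $n$, the process $z^{Z_t}$ stopped on leaving $\{1,\dots,r\}$ is a supermartingale.

So from state $r$, the chain hits zero before exceeding $r$ with probability at most $z^r$. It moves down by at most one per step, and must therefore revisit $r$ after each failed attempt. This gives $E[\tilde\sigma]\ge z^{-r}$, which proves the theorem. ∎

### E. Discussion of the Load

Large violations require heavy offered load. Suppose that $\rho=\sum_j\lambda_jm_j<1$. Since $n_j/\tau\le\lambda_j$, we have $\tau\le1/(1-\rho)$. The sum in (4) is at most $(\tau-1)/n_i$, and $n_i\ge\lambda_i$. So in every priority order,
$$m_i+\frac1{\lambda_i}\le A_i\le m_i+\frac1{\lambda_i(1-\rho)}.$$
Promotion or faster sampling can therefore increase $A_i$ by at most a factor $1/(1-\rho)$, where $\rho$ is the load after the change. Single-buffer systems remain stable for $\rho\ge1$, and our constructions operate in that range.

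## VI. Numerical Study

The proofs in Section V take several limits, but the effect is visible at moderate parameter values. Consider four sources with rates $(1,10,2,1)$ and deterministic service times $(0.2,\,0.1,\,2,\,L)$. For $L\ge100$ the idle probability is below $e^{-100}$, and $n_j/n_4$ agrees with $x_j$ far beyond the precision shown. Table I is evaluated from (2), (4) and (17), without simulation.

**Table I. Exchanging the two highest priorities**

| Priority order | $x_1$ | $x_2$ | $x_3$ | PAoI of source 1 | Value at $L=1000$ |
|---|---|---|---|---|---|
| 1, 2, 3, 4 | 201.6 | 426.8 | 142.8 | $2.48+L/201.6$ | 7.44 |
| 2, 1, 3, 4 | 272.0 | 1185.6 | 199.9 | $2.87+L/272.0$ | 6.55 |

At the top rank, source 1 receives slightly more services per service of source 3, namely 1.41 against 1.36. However, the mean number of source-3 services between two long packets drops from about 200 to about 143. Source 1 is fresher in second place once $L$ exceeds about 305, and $A_1/\tilde A_1$ tends to about 1.35 as $L$ grows. By Theorem 6, removing source 4 makes such a reversal impossible.

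## VII. Concluding Remarks and Future Work

We determined when a source in a single-buffer non-preemptive priority queue is guaranteed to benefit, in PAoI, from faster sampling or from promotion. With arbitrary service distributions, both guarantees hold exactly when there are at most three sources or the source ends up in one of the two lowest ranks. With a common service distribution they always hold. For all other ranks and system sizes, suitable service distributions give the PAoI an essentially arbitrary dependence on the source's own rate, or make promotion arbitrarily harmful.

Two questions remain open. The proof of Theorem 9 uses rare and very long service times, and we do not know whether (R) holds for every $k$ when service times are exponential with different means. Our proofs also rely on formula (4) for the mean peak age, so they do not settle the corresponding classification for the time-average age.
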